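# No Continuous Decomposable Score Can Replace the Conditional Likelihood in Learning Sparse Augmented Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact learning of an augmented naive Bayes classifier (ANB) relies on a score that is a sum of local terms. The conditional log likelihood (CLL) is not such a sum, and several decomposable substitutes have been proposed. This paper proves limits on all substitutes whose large-sample limit is continuous, nontrivial, and unaffected by constant parents or by the order of the parents. We use the usual generative parameter estimates and allow each feature at most $k\ge2$ feature parents.

First, if the learned classifier attains the Bayes error whenever the true network is an ANB within this bound, then the limit of the score is a class-weighted log likelihood. Second, for two classes, every score with that guarantee has asymptotic error at least $1-\varepsilon$ on a strictly positive network with at most two parents per variable and Bayes error at most $\varepsilon$. Hence no score of this kind attains the Bayes error on all networks with at most $k$ feature parents per variable, although exact maximization of the CLL does. If the score does not reward irrelevant parents, networks with three feature parents defeat it for every bound $k\ge3$.

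## 1. Introduction

A Bayesian network classifier is judged by its predictions of one variable, but its structure is usually selected by its fit to all variables. Friedman et al. (1997) pointed out this mismatch and identified the CLL as the relevant part of the likelihood. They also observed that the CLL does not decompose over the families of the network. Grossman and Domingos (2004) therefore optimized it greedily.

Other studies sought scores that are both discriminative and decomposable. Examples are the explaining away residual (EAR; see Pernkopf and Bilmes, 2005), the factorized CLL (fCLL; Carvalho et al., 2011), and the approximate CLL (aCLL; Carvalho et al., 2013).

Sugahara and Ueno (2021) suggested that the reported advantage of discriminative scores might be an effect of inexact search. They maximized the generative BDeu score exactly over ANB structures and obtained better accuracy. They also proved that the result is asymptotically classification-equivalent to the true network under three assumptions: the distribution is faithful to a directed acyclic graph (DAG), every feature lies in the Markov blanket of the class, and every member of that blanket is adjacent to the class. Sugahara et al. (2026) later minimized the number of class variable parameters among structures in which the class has no parent.

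The dynamic program of Sugahara and Ueno accepts any decomposable score. One might therefore hope to improve their method by supplying a more discriminative score. This study examines that possibility when each feature has at most $k$ feature parents. Such a bound is natural because the tables grow exponentially in $k$, and without it even the complete graph attains the Bayes error in the limit. For the continuous scores of Definition 2 and for $k\ge2$, we obtain two results.

1. A score that attains the Bayes error on all ANB distributions within the bound is asymptotically a class-weighted log likelihood (Theorem 1). We assume only that the predicted labels are right. We do not assume that the structure or the posterior is recovered, or that the score is score-equivalent.
2. For two classes, every such score is almost always wrong on some network with at most two parents per variable (Theorem 2). This network violates only the third assumption above, and the search space contains an ANB with its exact class posterior.

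Consequently, the advantage of the CLL over these scores survives exact search. For scores that do not reward irrelevant parents, it also survives a search bound arbitrarily larger than the true number of parents.

The closest earlier result known to us is that of Jiao et al. (2015), who single out logarithmic loss by a data processing axiom. Our hypothesis concerns the error of a learning algorithm, from which we derive the entropy axioms of Aczél et al. (1974). Grünwald and Langford (2007) proved inconsistency of Bayesian and MDL classification under misspecification, and Corro (2023) proved inconsistency of particular separable losses for structured prediction. Our constructions use parity equations on a graph (Tseitin, 1968) and gadgets that force arc directions, in the spirit of Chickering et al. (2004).

## 2. Background

### 2.1 Bayesian Network Classifiers

Let $Y$ be the class variable. There are at least two classes, each of positive probability. Each feature has between $2$ and $r$ states, where $r$ is fixed. Except in Proposition 2, one may take $r=2$. Entropies are in bits.

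An ANB has an arc from $Y$ to every feature, so it is specified by a DAG $G$ on the features. We write $\mathbf{Pa}_i$ for the parents of $X_i$ in $G$, and call $G$ a *$k$-DAG* if all these sets have size at most $k$. For data from a positive distribution $P$, the maximum likelihood and expected a posteriori (EAP) estimates both converge to

$$Q_G(y,\mathbf x)=P(y)\prod_i P(x_i\mid \mathbf{pa}_i,y). \tag{1}$$

We call $G$ *exact* for $P$ if $P(\cdot\mid y)$ factorizes over $G$ for every $y$. A DAG $G'$ *covers* $G$ if every d-separation of $G'$ holds in $G$. In that case, variables adjacent in $G$ are adjacent in $G'$.

A distribution is *faithful* to a DAG if its conditional independences are exactly the d-separations. For any DAG on discrete variables, almost all parameter values give a faithful distribution (Meek, 1995). Thus $G'$ covers $G$ whenever every positive distribution that factorizes over $G$ also factorizes over $G'$.

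We consider two sets of positive distributions, each with arbitrarily many features:

- $\mathcal A_d$ consists of those faithful to an ANB specified by a $d$-DAG.
- $\mathcal B_d$ consists of those faithful to a DAG in which every variable, including $Y$, has at most $d$ feature parents.

We have $\mathcal A_d\subseteq\mathcal B_d$. Members of $\mathcal A_d$ satisfy all three assumptions of Sugahara and Ueno.

### 2.2 Decomposable Scores

As in Sugahara and Ueno (2021), a decomposable score applies one function to each conditional frequency table:

$$Score(G)=\sum_i Score\big(CFT(X_i,\mathbf{Pa}_i\cup\{Y\})\big).$$

The term of $Y$ is the same for all ANBs and is omitted.

**Definition 1.** Given $N$ independent samples, the learner $L_k$ maximizes the score over all $k$-DAGs, breaks ties arbitrarily, and classifies with EAP parameters. It is *consistent* on a set of distributions if, for each member, its error converges in probability to the Bayes error.

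**Definition 2.** A decomposable score is *continuous* if there are numbers $a_N>0$ and a function $s(X\mid\mathbf U)$ of the joint probability table of $(X,\mathbf U,Y)$ with the following properties.

1. For data from a positive table, $Score(CFT(X,\mathbf U\cup\{Y\}))/a_N\to s(X\mid\mathbf U)$ in probability.
2. The function $s$ is continuous on all tables with positive class probabilities.
3. It is unchanged by reordering $\mathbf U$ or by deleting an almost surely constant member of $\mathbf U$.
4. For each class distribution, $s(X\mid U)\ne s(X\mid\emptyset)$ for some table with one feature parent.

The last condition excludes a normalization that erases the score.

**Definition 3.** A continuous score is *parsimonious* if $s(X\mid\mathbf U,\mathbf V)\le s(X\mid\mathbf U)$ whenever $X$ and $\mathbf V$ are independent given $(\mathbf U,Y)$.

Log BDeu and negative MDL have the limit $-H(X\mid\mathbf U,Y)$. Up to terms that do not depend on $\mathbf U$, EAR has the limit $I(X;Y\mid\mathbf U)$, and fCLL has a positive combination of the two. All four are continuous. They are also parsimonious, because the independence in Definition 3 gives

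$$I(X;Y\mid\mathbf U,\mathbf V)=I(X;Y\mid\mathbf U)-I(X;\mathbf V\mid\mathbf U).$$

We treat aCLL separately.

A $k$-DAG is *optimal* for $P$ if it maximizes $\sum_i s(X_i\mid\mathbf{Pa}_i)$ among $k$-DAGs. For positive $P$, the output of $L_k$ is optimal with probability tending to one. We use the following observation repeatedly:

$(\ast)$ *Deleting constant features from an optimal DAG leaves a DAG that is optimal for the remaining features.*

Indeed, removing the arcs that leave those features does not change the score. They are then sinks, so the DAG on the other features can be replaced by any $k$-DAG.

## 3. Classification Accuracies of Existing Discriminative Scores

We first check that the ANB constraint does not prevent correct classification. The construction is a variant of the arc reversal of Mihaljević et al. (2018).

**Proposition 1.** For every $P\in\mathcal B_k$, some $k$-DAG $G$ satisfies $Q_G(y\mid\mathbf x)=P(y\mid\mathbf x)$. Hence exact maximization of the CLL over $k$-DAGs, with EAP parameters, is consistent on $\mathcal B_k$.

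**Proof.** Let $\Pi$ be the true parent set of $Y$. Put a complete DAG on $\Pi$, give every other nondescendant of $Y$ the parent set $\Pi$, and let every descendant of $Y$ keep its true feature parents. This is a $k$-DAG.

In (1), the factors of $Y$ and $\Pi$ multiply to $P(y,\mathbf x_\Pi)$. The factors of the other nondescendants do not depend on $y$, and the factors of the descendants are the true ones. The posterior is therefore correct. Finally, $CLL/N$ converges to $E\log Q_G(Y\mid\mathbf X)$, which is maximized precisely by the structures with the correct posterior. ∎

In contrast, fCLL and aCLL can fail even when the true ANB is a tree. For two classes, let $N_{jcx}$ count the samples with feature parent configuration $j$, class $c$, and child state $x$. The local aCLL is

$$\sum_{j,c,x}m_{jcx}\log\frac{m^+_{jcx}}{\sum_{x'}m^+_{jcx'}},\qquad m_{jcx}=N_{jcx}+\beta(N_{j0x}+N_{j1x}),$$

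where $m^+=\max(m,N'')$ for a constant $N''>0$.

**Proposition 2.** Let $k\ge1$ and $\varepsilon>0$. Take either the empirical version of $-H(X\mid\mathbf U,Y)+\lambda I(X;Y\mid\mathbf U)$ with $\lambda>0$, or aCLL with $-1/2<\beta<0$. There is a two-class distribution, not strictly positive, with an exact $1$-DAG and Bayes error at most $\varepsilon$, on which $L_k$ has error at least $1/2-\varepsilon$ with probability tending to one.

**Proof.** Let $p=P(Y=1)$ be slightly larger than $1/2$. Let $\Gamma$ be a binary feature independent of $Y$, with $P(\Gamma=1)=\delta$. For $j=1,\dots,M$, define four-state features $U_j=(\Gamma,A_j)$ and $V_j=(\Gamma,B_j)$ as follows.

- If $\Gamma=1$, then $A_j=B_j=Y$.
- If $\Gamma=0$, then $A_j$ is a fair bit and $B_j=A_j\oplus Y$ with probability $1/2+\gamma$, independently over $j$.

The tree with arcs $\Gamma\to U_j\to V_j$ is exact. By Hoeffding's inequality, the Bayes error is at most $e^{-2\gamma^2M}$. We show that, for small $\gamma$ and every $M$, the selected structure asymptotically has no arc between four-state features.

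For the first score, a four-state feature with parent $\Gamma$ alone receives $-(1-\delta)+\lambda\delta H(Y)$. With no parent it receives $H(\Gamma)$ less. If it has a four-state parent, its score tends to $-(1-\delta)$ as $\gamma\to0$, uniformly in $M$. The feature $\Gamma$ receives $0$ if it has a parent and $-H(\Gamma)$ otherwise. Every DAG has a root, so the star centered at $\Gamma$ is optimal, and any arc between four-state features gives a strictly lower score.

For aCLL, take $p-1/2$ and $\gamma$ so small that $m_{jcx}/N$ has a positive limit whenever $(j,x)$ is possible under both classes. A cell contributes to order $N\log N$ only if its limit is negative and another cell with the same $(j,c)$ has a positive limit. Thus the local score divided by $N\ln N$ has the same positive limit, proportional to $|\beta|\delta$, for each four-state feature without a four-state parent. The limit is zero for every other family. This proves the claim for aCLL.

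In a structure without such arcs, no feature factor in (1) depends on the class when $\Gamma=0$. The classifier then predicts $1$, so its error is at least $(1-\delta)(1-p)$. Choose $\delta$ and $p$, then $\gamma$, and finally $M$. ∎

## 4. Scores That Are Consistent for ANB Distributions

From now on, the score is continuous. We analyze it under either of two assumptions.

**Assumption A.** We have $k\ge2$, and $L_k$ is consistent on $\mathcal A_k$.

**Assumption B.** We have $k\ge3$, the score is parsimonious, and $L_k$ is consistent on $\mathcal A_3$.

### 4.1 From Predictions to Structures

A wrong structure can predict every label correctly. To exclude this possibility, we add rare features that have almost no effect on the score but move selected instances close to the decision boundary.

**Lemma 1.** Let $d\le k$, and let $L_k$ be consistent on $\mathcal A_d$. If a $d$-DAG $G$ is exact for $P$, which need not be positive, then some $k$-DAG covering $G$ is optimal for $P$.

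**Proof.** *Step 1.* Call a $k$-DAG $K$ *acceptable* for a positive distribution $P$ if it is optimal and, at every $\mathbf x$, some class maximizes both $Q_K(\cdot,\mathbf x)$ and $P(\cdot,\mathbf x)$.

Every member of $\mathcal A_d$ has an acceptable DAG. Otherwise each of the finitely many optimal DAGs would, with probability tending to one, predict a non-Bayes class at some instance of positive probability. This contradicts consistency.

Having an acceptable DAG is a closed condition among positive distributions, and faithful parameters are dense. Therefore every positive distribution with an exact $d$-DAG has one.

*Step 2.* Let $P$ be positive and let $G$ be exact for it. For each instance $\mathbf x$ and class $c$, add a binary feature $W_{\mathbf x,c}$ that is independent of all other features given $Y$, with

$$P(W_{\mathbf x,c}=1\mid Y=y)=\frac{\delta^2\,(1+\delta\,\mathbf 1[y=c])}{P(y,\mathbf x)}.$$

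For small $\delta>0$, Step 1 applies to the enlarged distribution. Some fixed DAG $K$ is thus acceptable along a sequence $\delta\to0$. Let $G'$ be its restriction to the original features. By continuity and $(\ast)$, $G'$ is optimal for $P$. Put

$$\rho_y(\mathbf x)=Q_{G'}(\mathbf x\mid y)/P(\mathbf x\mid y).$$

Consider the instance with original features $\mathbf x$, with $W_{\mathbf x,c}=1$, and with all other added features $0$. Its joint probability with class $y$ is $\delta^2(1+\delta\mathbf 1[y=c]+O(\delta^2))$. Hence $c$ is the unique Bayes class for small $\delta$.

By conditional independence, arcs incident to the added features do not affect (1). The value of $Q_K$ at this instance is therefore $\rho_y(\mathbf x)\delta^2(1+O(\delta))$. Acceptability gives $\rho_c(\mathbf x)\ge\rho_y(\mathbf x)$ in the limit. Since $c$ and $y$ are arbitrary,

$$\rho_y(\mathbf x)\text{ does not depend on }y. \tag{2}$$

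*Step 3.* For a fixed $G'$, the quantity $\rho_y(\mathbf x)$ is a rational function of the class-$y$ parameters of $G$. If $G'$ does not cover $G$, then (2) is not an identity. Indeed, give one class the uniform distribution, so that its ratio is $1$, and give another class a distribution that does not factorize over $G'$. Hence (2) holds only on a null set of parameters.

For almost all parameters of $G$, the optimal DAG from Step 2 therefore covers $G$. Approximate the given $P$ by such parameters, pass to a subsequence on which $G'$ is fixed, and use continuity. ∎

Next we add constant features that force the directions of the arcs in any covering DAG.

**Lemma 2.** Under Assumption A, every exact $k$-DAG is optimal. Under Assumption B, every exact $2$-DAG is optimal. The distribution need not be positive.

**Proof.** Let $G_0$ be the exact DAG, with topological order $X_1,\dots,X_n$. In each case we add constant features and build an exact DAG $G$ on the enlarged set. Lemma 1 then supplies an optimal $k$-DAG $G'$ covering $G$.

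**Case A.** Add three groups of $k$ constant features. Put a complete DAG on the first group. Give each member of the second group the first group as parents, and give each member of the third group the second group as parents. Fill the parent set of every $X_i$ up to size $k$ with members of the third group.

The $j$-th variable of $G$ has $\min(j-1,k)$ parents, so no $k$-DAG on these variables has more arcs. Hence $G'$ and $G$ have the same skeleton. They also have the same v-structures. To see this, take a path $A-C-B$ with nonadjacent ends. A set separating $A$ and $B$ in $G'$ also separates them in $G$, and in either graph $C$ is a collider exactly when it lies outside that set.

Since $k\ge2$, all arcs into the third group belong to v-structures and keep their directions in $G'$. We show by induction that the same holds for the arcs into each $X_i$. Let $A$ be a parent of $X_i$ in $G$. The $k$ arcs into $A$ keep their directions. Since $X_i$ has only $k-1$ other parents, some parent $B$ of $A$ is not adjacent to $X_i$. Reversing $A\to X_i$ would create the new v-structure $B\to A\leftarrow X_i$.

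Thus $G'$ restricts to $G_0$, which is optimal by $(\ast)$.

**Case B.** For each $i<n$, add constant features $B_1,\dots,B_{k+2}$, each with the single parent $X_i$. Add also a directed chain of constant features, one for each pair $\{B_a,B_b\}$, having that pair as additional parents. Make the last member of the chain a parent of $X_{i+1}$. The result $G$ is a $3$-DAG.

Suppose that $X_{i+1}$ precedes $X_i$ in a topological order of $G'$. Let $B_a$ be the last of $B_1,\dots,B_{k+2}$ in that order. For $b\ne a$, let $\mathbf W$ consist of the predecessors of $B_a$ other than $B_b$.

- If $X_i\notin\mathbf W$, the path $B_a\leftarrow X_i\to B_b$ is open in $G$ given $\mathbf W$.
- If $X_i\in\mathbf W$, then $X_{i+1}\in\mathbf W$, and the path through the common child of $B_a$ and $B_b$ is open.

Since $G'$ covers $G$, the set $\mathbf W$ cannot separate the pair in $G'$. So $B_b$ is a parent of $B_a$ for all $b\ne a$. This gives $k+1$ parents, a contradiction.

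Therefore $X_1,\dots,X_n$ retain their order. The parents of $X_i$ in $G'$ include its parents in $G_0$, and any others are constant or are earlier original features. By exactness and parsimony, those others do not increase its score. Thus $G_0$ scores at least as much as the restriction of $G'$, which is optimal by $(\ast)$. ∎

### 4.2 From Structures to Entropy

We use the following characterization.

**Lemma 3** (Aczél et al., 1974). Let $h$ be a real function on finite probability vectors that is unchanged by permuting the entries or appending a zero. Suppose that $h$ of a joint distribution is at most the sum of $h$ of its two marginals, with equality for product distributions. Then $h(p)=wH(p)+w'\log|\operatorname{supp}p|$ for constants $w,w'\ge0$.

Define the *cost* of a family by

$$t(X\mid\mathbf U)=s(X\mid X)-s(X\mid\mathbf U),$$

where $s(X\mid X)$ is the score with one parent that is an exact copy of $X$. The cost of a DAG is the sum of its family costs. Optimal DAGs are those of least cost.

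**Lemma 4.** Put $\kappa=k$ under Assumption A and $\kappa=2$ under Assumption B. For each class distribution there are weights $w_y\ge0$, not all zero, such that

$$t(X\mid\mathbf U)\ \ge\ \sum_y w_yH(X\mid\mathbf U,Y=y)\qquad(|\mathbf U|\le k), \tag{3}$$

with equality when $|\mathbf U|\le\kappa$.

**Proof.** Fix the class distribution. Call two finite random variables $\xi$ and $\zeta$ *equivalent* if $(Y,\xi)$ and $(Y,\zeta)$ determine each other. A *system* is a list of features with an exact $\kappa$-DAG. By Lemma 2, it has the least cost among $k$-DAGs on that list.

*Step 1: every finite $\xi$ has an equivalent system.* Number its values $1,\dots,q$ and put $T_j=\mathbf 1[\xi>j]$. The chain $T_1\to\cdots\to T_{q-1}$ is exact, because $T_j=0$ determines $T_{j+1}$, while $T_j=1$ determines all earlier terms.

*Step 2: gates have zero cost.* A *gate* is a feature that is a function of $Y$ and of at most two earlier features, which are its parents. Appending gates preserves exactness. Any feature determined by $Y$ and a list can be reached from that list by gates. First build the indicator of each configuration by conjunctions, and then assign the required value on one configuration at a time.

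Let $X$ be a gate with parents $\mathbf U$. By Step 1 and the preceding construction, some system contains $\mathbf U$ and $X$. Append a second copy of $X$, with either $X$ or $\mathbf U$ as its parent set. Both choices give systems, so their costs agree. Hence $t(X\mid\mathbf U)=t(X\mid X)=0$.

*Step 3: comparison of equivalent lists.* Take a system equivalent to $\xi$, and a second list equivalent to $\xi$ with an arbitrary $k$-DAG. Concatenate the two lists and append all the finitely many features that are functions of $(Y,\xi)$.

Starting from either original list, all remaining entries can be added as gates. This gives two DAGs on the same long list, with the two original costs. The first is an exact $\kappa$-DAG, so its cost is no greater than that of the second.

It follows that all systems equivalent to $\xi$ have the same cost, which we denote by $h(\xi)$. Moreover, every $k$-DAG on a list equivalent to $\xi$ costs at least $h(\xi)$. By Step 1, $h(\xi)$ depends only on the joint distribution of $(Y,\xi)$. Concatenating systems gives

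$$h(\xi,\zeta)\le h(\xi)+h(\zeta), \tag{4}$$

with equality if $\xi$ and $\zeta$ are independent given $Y$.

*Step 4: separation of the classes.* Let $\xi_y$ equal $\xi$ when $Y=y$ and a fixed value otherwise. The variables $\xi_y$ are jointly equivalent to $\xi$. They are independent given $Y$, since at most one is then nonconstant. Therefore $h(\xi)=\sum_yh(\xi_y)$.

The term $h(\xi_y)$ is a function $h_y$ of the distribution of $\xi$ given $Y=y$. By (4) and invariance under equivalence, $h_y$ satisfies Lemma 3. For a binary $\xi$ we have $h(\xi_y)=t(\xi_y\mid\emptyset)$, which is continuous, so the support term vanishes. Thus

$$h(\xi)=\sum_yw_yH(\xi\mid Y=y).$$

*Step 5: the local cost.* Take a system equivalent to $\mathbf U$ that contains the members of $\mathbf U$. Append $X$ with parent set $\mathbf U$. The resulting DAG is exact, because all earlier entries are functions of $(Y,\mathbf U)$. Step 3 gives

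$$h(\mathbf U)+t(X\mid\mathbf U)\ge h(\mathbf U,X),$$

with equality if $|\mathbf U|\le\kappa$. This is (3). Condition 4 of Definition 2 shows that some weight is positive. ∎

We can now state the first main theorem.

**Theorem 1.** Let the score be continuous and let $k\ge2$. If $L_k$ is consistent on $\mathcal A_k$, then for each class distribution there are weights $w_y\ge0$, not all zero, such that

$$s(X\mid\mathbf U)-s(X\mid\emptyset)=\sum_yw_y\,I(X;\mathbf U\mid Y=y)\qquad(|\mathbf U|\le k). \tag{5}$$

Conversely, if (5) holds with positive weights for every class distribution, then $L_k$ is consistent on $\mathcal A_k$.

**Proof.** Equation (5) follows from the equality case of Lemma 4. Conversely, under (5) the limiting score of $G$ equals a term independent of $G$ minus

$$\sum_yw_y\,KL\big(P(\cdot\mid y)\,\|\,Q_G(\cdot\mid y)\big).$$

If all weights are positive and an exact $k$-DAG exists, every optimal DAG is exact. ∎

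BDeu corresponds to $w_y=P(Y=y)$. To first order, the only modification that can preserve consistency is therefore a reweighting of the classes.

## 5. Classification When the Class Variable Has Parents

We now construct a network on which every score satisfying Lemma 4 fails. One parent $Z$ of the class is computed by a circuit. Knowing $Z$ removes one bit of uncertainty from the circuit's variables, but no $k$-DAG can use that bit.

### 5.1 A Parity Network

Put $\ell=k+2$ and $L=4\ell+1$. Form a graph with vertices $(i,j)$, for rows $1\le i\le\ell$ and columns $0\le j\le2L$. Call columns $0$, $L$, and $2L$ *terminal*. Join consecutive vertices in each row. Also join $(i,j)$ to $(i+1,j)$ when $i+j$ is even and column $j$ is not terminal. Divide the nonterminal columns into consecutive pairs, called *strips*. Each strip induces a connected subgraph that meets every row.

The *source variables* are one bit for each edge, bits $u_1,\dots,u_\ell$, and a bit $Z$. At every vertex, require that the following bits sum to zero modulo $2$:

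- the bits of the incident edges;
- $u_i$, if the vertex lies in row $i$ and in a terminal column;
- $Z$, if the vertex is $(1,0)$.

Let the source variables be uniform on the solution space. Summing all equations gives $Z=\bigoplus_i u_i$.

Each equation involves at most three variables. Choose a spanning tree rooted at $(1,0)$. The $u_i$ and the nontree edges are independent fair bits; let $m$ be their number. Proceeding from the leaves, each nonroot equation determines one tree edge from at most two variables, and the root equation determines $Z$. Thus the source has entropy $m$ and factorizes over a $2$-DAG. Each of its $m$ free bits is individually independent of $Z$.

**Lemma 5.** Every $k$-DAG on the source variables satisfies $\sum_iH(X_i\mid\mathbf{Pa}_i,Z)\ge m$.

**Proof.** Fix a topological order. Replacing each parent set by all predecessors gives the sum $m-1$. All terms are integers by linearity. If the lemma fails, no term changes under this replacement. The uniform distribution on the space $\Omega_0$ of solutions with $Z=0$ then factorizes over the DAG. Consequently, for every initial segment $T$ of the order:

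$(\dagger)$ *An assignment that agrees on each family in $T$ with some member of $\Omega_0$ agrees on all of $T$ with a member of $\Omega_0$.*

Indeed, the product of its conditional probabilities over $T$ is positive.

The *width* of a connected subgraph is its largest column index minus its smallest. Let $W$ be the shortest final segment of the order whose edges form a component $K$ of width at least $2\ell$. Let $T$ be the complementary initial segment. By minimality, every component formed by the edges in $W$ has width at most $4\ell-1<L$. So no component meets two terminal columns, and $K$ meets at least $\ell$ strips.

Fix a vertex $v$ of $K$. A *defect* is an assignment with $Z=0$ that violates the equation at $v$ and no other. Every connected subgraph containing row $i$ and $v$ gives a defect supported on its edges and on $u_i$. To obtain it, set $u_i=1$ and add, modulo $2$, a path between two terminal vertices of the row and a path from the third to $v$.

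Fix a defect $a$. A family in $T$ has at most $\ell-1$ variables. It therefore misses the edges and the bit $u_i$ of some row, and the edges of some strip meeting $K$. It also misses $K$. The union of this row, this strip, and $K$ is connected, so some defect $a'$ vanishes on the family. Then $a\oplus a'\in\Omega_0$ agrees with $a$ on the family. By $(\dagger)$, some $b\in\Omega_0$ agrees with $a$ on $T$. Hence $a\oplus b$ is a defect supported on $W$.

For this defect, summing all equations gives $\bigoplus_i u_i=1$. For each terminal column, consider the set consisting of that column and all vertices joined to it by edges in $W$. The three sets are disjoint, so one of them omits $v$. Summing the equations over that set gives $\bigoplus_i u_i=0$, a contradiction. ∎

### 5.2 Asymptotic Error of the Learned Classifier

**Theorem 2.** Let there be two classes, and let a continuous score satisfy Assumption A or B. For every $\varepsilon>0$, there is a positive distribution on $O(k^2)$ binary variables with the following properties.

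1. It is faithful to a DAG with at most two parents per variable, in which every feature lies in the Markov blanket of $Y$.
2. Its Bayes error is at most $\varepsilon$.
3. With probability tending to one as $N\to\infty$, the error of $L_k$ is at least $1-\varepsilon$.

**Proof.** We first define a distribution $P$ with zeros. Take the source of Section 5.1 and an independent binary feature $F$ with $P(F=1)=\eta$. Give $Y$ the parents $Z$ and $F$. If $F=1$, let $Y=Z$. If $F=0$, let $Y=Z$ with probability $1-\eta$. Then $Y$ is uniform and the Bayes error is at most $\eta$.

For each source variable, add a feature whose parents are that variable and $Y$, and which is constant under $P$. Every feature now lies in the Markov blanket of $Y$. The constant features affect neither the entropies nor the predictions below.

*The least cost.* For a $k$-DAG $G$, write $C_y(G)=\sum_iH(X_i\mid\mathbf{Pa}_i,Y=y)$. Let $X$ be a source variable with source parents $\mathbf U$. The source is independent of $(F,Y)$ given $Z$, and its conditional entropies are the same for both values of $Z$. Therefore

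$$H(X\mid\mathbf{Pa}_X,Y=y)\ge H(X\mid\mathbf U,Z,F,Y=y)=H(X\mid\mathbf U,Z). \tag{6}$$

Similarly,

$$H(F\mid\mathbf{Pa}_F,Y=y)\ge H(F\mid Z,Y=y). \tag{7}$$

By Lemma 5, $C_y(G)\ge m+H(F\mid Z,Y=y)$.

The generating $2$-DAG of the source, together with $Z\to F$, attains this bound for both classes. By Lemma 4, its cost equals $\sum_yw_yC_y$, whereas every $k$-DAG $G$ costs at least $\sum_yw_yC_y(G)$. Fix a class with $w_y>0$. Every optimal DAG must then attain equality in (7) and in every instance of (6) for this class.

*The predictions.* Every possible value of $(\mathbf U,Z)$ remains possible given $F=0$ and $Y=y$. Equality in (6) therefore implies that $P(x\mid\mathbf u,z)$ does not depend on $z$. For either class, the factor of $X$ in (1) is an average of these equal numbers. Hence no source factor depends on the class.

If the parents of $F$ did not determine $Z$, then by linearity they would be independent of $Z$, and hence of $(Z,F,Y)$. Inequality (7) would be strict, because $F$ and $Z$ are dependent given $Y=y$. So the parents of $F$ determine $Z$, and its factor is $P(f\mid z,y)$.

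At any possible instance with $F=0$, this is the only factor that depends on the class. It equals $1$ for $y\ne z$ and is smaller than $1$ for $y=z$. Every optimal DAG thus strictly prefers the class $1-z$. Its error is at least

$$P(F=0,\ Y=Z)=(1-\eta)^2.$$

*Positivity and faithfulness.* Perturb the parameters of the true DAG slightly to obtain a positive faithful distribution. By continuity, every DAG optimal for it is also optimal for $P$. The instances considered above have positive $P$-probability with both classes, so the factors in (1) are continuous there and the strict preferences persist. Taking $\eta$ and then the perturbation sufficiently small completes the proof. ∎

The learned classifier discounts $Z$ because the circuit already explains it. It retains only the factor of $F$, which usually points the other way. This resembles the label bias of locally normalized models (Lafferty et al., 2001).

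**Corollary 1.** Let there be two classes and let $k\ge1$.

1. A continuous score for which $L_k$ is consistent on $\mathcal B_k$ exists if and only if $k=1$.
2. There is no parsimonious continuous score and no $k\ge3$ for which $L_k$ is consistent on $\mathcal B_3$.

**Proof.** Consistency on $\mathcal B_k$ with $k\ge2$ would imply Assumption A. Consistency on $\mathcal B_3$ as in part 2 would imply Assumption B. In either case Theorem 2 gives a counterexample in $\mathcal B_2$.

For $P\in\mathcal B_1$, each $P(\mathbf x\mid y)$ is a product of single-feature factors and pairwise factors on one fixed forest. An exact $1$-DAG therefore exists, and BDeu is consistent by the converse argument of Theorem 1. ∎

## 6. Conclusions

This study examined how far exact ANB learning with a parent bound can be improved by changing the local score. For $k\ge2$, correct predictions on ANB distributions force a continuous score to be a class-weighted likelihood in the limit. With two classes, every such score can be almost always wrong when the class has two parents.

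Removing any one of three restrictions restores consistency. Without decomposability, the CLL succeeds by Proposition 1. Without the ANB constraint or without the parent bound, the search space contains a structure that represents the true distribution, so BDeu succeeds. In particular, our results do not contradict the theorem of Sugahara and Ueno.

Three questions remain open.

1. Can parsimony be removed from the second part of Corollary 1?
2. Can a discontinuous score, a score that depends on the number of features, or discriminative parameter fitting avoid the impossibility?
3. Theorem 1 does not quantify the excess error of a score that violates (5). How generally does the near-$1/2$ error of Proposition 2 occur?

## References

J. Aczél, B. Forte, and C. T. Ng. Why the Shannon and Hartley entropies are "natural". *Advances in Applied Probability*, 6:131–146, 1974.

A. M. Carvalho, T. Roos, A. L. Oliveira, and P. Myllymäki. Discriminative learning of Bayesian networks via factorized conditional log-likelihood. *JMLR*, 12:2181–2210, 2011.

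A. M. Carvalho, P. Adão, and P. Mateus. Efficient approximation of the conditional relative entropy with applications to discriminative learning of Bayesian network classifiers. *Entropy*, 15, 2013.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

C. Corro. On the inconsistency of separable losses for structured prediction. arXiv:2301.10810, 2023.

N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

D. Grossman and P. Domingos. Learning Bayesian network classifiers by maximizing conditional likelihood. In *ICML*, 2004.

P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

J. Jiao, T. Courtade, K. Venkat, and T. Weissman. Justification of logarithmic loss via the benefit of side information. *IEEE Transactions on Information Theory*, 61, 2015.

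J. Lafferty, A. McCallum, and F. Pereira. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*, 2001.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

B. Mihaljević, C. Bielza, and P. Larrañaga. Learning Bayesian network classifiers with completed partially directed acyclic graphs. In *PGM*, 2018.

F. Pernkopf and J. Bilmes. Discriminative versus generative parameter and structure learning of Bayesian network classifiers. In *ICML*, 2005.

S. Sugahara and M. Ueno. Exact learning augmented naive Bayes classifier. arXiv:2107.03018, 2021.

S. Sugahara, K. Kato, J. Cussens, and M. Ueno. Learning Bayesian network classifiers to minimize class variable parameters. *JMLR*, 27(21):1–41, 2026.

G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.
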